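# Throughput Optimal Scheduling with Heterogeneously Delayed Network-State Information: Two Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed wireless scheduling in which transmitters learn each other's queue lengths and channel states after unequal delays. The main theorem of Narasimha, Kuri and Sunny (arXiv:1504.06387) asserts that their $H$ policy is throughput optimal in this setting. We show that the theorem is false as stated, so no proof at full strength exists. In a two-link network, the $H$ policy is unstable strictly inside the proposed throughput region $\Lambda$, and a policy that detects collisions from its own queue is stable outside $\Lambda$. Both failures occur because queue lengths carry channel information.

We then give a short, self-contained proof of a corrected theorem. For every table of delays, the $H$ policy run with sufficiently old queue lengths is throughput optimal among *non-signalling* policies, those that draw no extra channel information from queues. If the delays satisfy a triangle inequality, the original theorem holds unchanged. As in the original argument, optimality excludes boundary arrival rates.

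**Index Terms:** distributed scheduling, heterogeneous delays, signalling, throughput optimality.

## I. Introduction

Interfering wireless links must decide in each slot which of them will transmit. Tassiulas and Ephremides [4] showed that maximizing the queue-weighted service rate stabilizes a network throughout the interior of its throughput region. Their rule needs current network-state information (NSI), which transmitters seldom have about one another.

Ying and Shakkottai [5] treated distributed scheduling when all remote NSI has the same delay. Reddy et al. [3] allowed the delays to differ. Their policy, called the $R$ policy in [1], selects transmission thresholds using NSI delayed by the largest delay in the network. Narasimha, Kuri and Sunny [1] proposed the $H$ policy, which uses the most recent commonly known NSI of each link. Theorem 1 of [1] states that this policy is throughput optimal. (Our references are to the arXiv text. We have not compared it with the later journal article [2].)

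The argument in [1] treats queue lengths as if they revealed nothing new about the channels. However, a queue length records past collisions, and a collision reveals something about another link's channel. We determine when this effect is absent and give a short proof in that case.

Both the effect and the type of condition that removes it are known in decentralized control. Signalling through collision feedback is exploited, for example, by Ouyang and Teneketzis [8]. Our triangle inequality is modelled on the partially nested information structures of Ho and Chu [6] and the delay condition of Rotkowitz, Cogill and Lall [7].

### A. Our Contributions

1. We show that the $H$ policy can be unstable strictly inside $\Lambda$, whatever its tie-breaking rule (Proposition 1). This refutes Theorem 1 and Lemma 6 of [1].

2. We show that a policy allowed in [1] can be stable outside $\Lambda$, even with homogeneous delays (Proposition 2). This refutes Lemma 1 of [1].

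3. We define the $H^*$ policy, which differs from $H$ only in the age of its queue lengths. For every delay table, we prove that it is throughput optimal among non-signalling policies (Theorem 1). Under the triangle inequality (7), we recover the original statement (Corollary 1).

The proof is short for two reasons. First, both the outer bound and stability follow from one identity, Eq. (8). This removes the two auxiliary policies built from a stationary distribution in [1, Lemmas 1–3]. Second, all non-critical channel states are eliminated at once by treating them as shared randomness. The sufficiency of thresholds on critical states is a result of Reddy et al. [3, Lemma 4.2], which we reprove in full. The quadratic drift method is that of [4].

## II. System Model

We use the model of [1].

### A. Network and Interference Model

There are $L\ge2$ links. Their capacities $C_l[t]$ are independent, irreducible, aperiodic Markov chains on finite sets of non-negative integers, with positive stationary means. They need not be identically distributed. Their joint stationary law is $\pi$.

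Let $X_l[t]\in\{0,1\}$ indicate that link $l$ transmits in slot $t$. Let $I_l\not\ni l$ be the set of links that interfere with $l$, and let $\gamma_l\in[0,1]$ be the fraction of its capacity that survives a collision. The service offered to link $l$, assumed to be an integer, is

$$S_l[t]=C_l[t]X_l[t]\Big(\gamma_l+(1-\gamma_l)\prod_{m\in I_l}(1-X_m[t])\Big).\tag{1}$$

### B. Traffic Model and Queue Dynamics

The arrival vectors $A[t]$ are bounded, non-negative, integer-valued, i.i.d. in time and independent of the channels. Their mean is $\lambda$. The queues evolve as

$$Q_l[t+1]=(Q_l[t]+A_l[t]-S_l[t])^+.\tag{2}$$

### C. Information Model

Link $l$ learns the NSI of link $m$ with delay $\tau_l(m)\ge0$, where $\tau_l(l)=0$. Put $\tau_{m,\max}=\max_l\tau_l(m)$ and $\tau_{\max}=\max_m\tau_{m,\max}$. At time $t$, link $l$ sees

$$Q_m[s],\ C_m[s]\qquad\text{for all } m \text{ and } t-\tau_{m,\max}\le s\le t-\tau_l(m).$$

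A *policy* maps each link's view to that link's decision. We write $\mathcal P_l$ for the channel part of the view of link $l$. Every link knows

$$Z[t]:=(C_m[t-\tau_{m,\max}])_m .$$

The states $C_m[t-\tau_k(m)]$ with $k\ne m$ are called *critical*. Those that belong to $\mathcal P_l$ form the collection $CS_l$.

### D. Performance Metric

The last $\tau_{\max}+1$ queue and channel vectors form a Markov chain $Y[t]$. Its states are the histories whose queue increments obey the bound implied by (2). The initial state $Y[0]$ is arbitrary and deterministic.

The network is *stable* if, from every initial state, $Y$ almost surely enters a positive recurrent class. For an irreducible chain this is positive recurrence.

A rate vector is *supportable* by a class of policies if some policy in the class stabilizes some arrival process with that mean. A policy is *throughput optimal* among the class if it stabilizes every arrival process whose mean $\lambda$ has $(1+\epsilon)\lambda$ supportable for some $\epsilon>0$. The same slack is used in [1, Lemma 6]. Theorem 1 of [1] concerns the class of all policies.

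### E. The Region $\Lambda$

A *rule vector* $f$ specifies decisions $X_l=f_l(\mathcal P_l)$ that use only channel states. There are finitely many rule vectors. For a fixed $f$, let $R(z,f)=\mathbb E[S[t]\mid Z[t]=z]$. The region proposed in [1] is the compact convex set

$$\Lambda=\sum_z\pi(z)\,\operatorname{conv}\{R(z,f): f\}.$$

For $w\in\mathbb R^L$, define

$$h(w,z)=\max_f\,w\cdot R(z,f),\qquad h(w)=\sum_z\pi(z)h(w,z)=\max_{x\in\Lambda}w\cdot x.\tag{3}$$

These functions are non-negative and Lipschitz in $w$.

## III. Brief Description of the $H$ Policy

A *threshold vector* is a rule vector of the form $X_l=\mathbf 1\{C_l[t]\ge T_l(CS_l)\}$. In slot $t$, the $H$ policy applies a threshold vector $f$ that maximizes

$$W[t]\cdot R(Z[t],f),\tag{4}$$

with weights $W_l[t]=Q_l[t-\tau_{l,\max}]$. Ties are broken by an arbitrary fixed function of $(W[t],Z[t])$.

We examine the policy on the following network.

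*Example 1.* Two links interfere with each other, and $\gamma_1=\gamma_2=0$. Each channel is either *off* (capacity $0$) or *on* (capacity $c=10^5$). It turns on with probability $0.0002$ and turns off with probability $0.0198$. The delays are $\tau_2(1)=x\ge1$ and $\tau_1(2)=200$.

### A. Instability Inside $\Lambda$

**Proposition 1.** *In Example 1, let $x=1$ and let the arrivals be constant, equal to $\lambda=(200,997)$. For small $\epsilon>0$, the vector $(1+\epsilon)\lambda$ lies in $\Lambda$ and is supportable. Nevertheless, under the $H$ policy with any tie-breaking rule and any initial state, $Q_2[t]\to\infty$ with positive probability.*

The proof is in Appendix A. A collision raises the weight of link 1 almost immediately. The $H$ policy therefore makes link 1 retry just when channel 2 is likely to be still on. The objective (4) misses this, because it predicts channel 2 from a 200-slot-old sample.

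The corresponding error in the proof of [1, Lemma 6] is that the mean service is taken to equal $R(Z[t],f)$ even after conditioning on the weights.

### B. Stability Outside $\Lambda$

**Proposition 2.** *In Example 1 with any $x\ge1$, one policy stabilizes all arrival processes with $1\le A_1[t]\le c$, $\lambda_1<980$ and $\lambda_2<999.6$. However, $(200,999)\notin\Lambda$.*

The proof is in Appendix B. In this policy, link 1 backs off when its own queue shows that it has collided.

## IV. The $H^*$ Policy

Define

$$\delta_j(m)=1+\min_{k\in I_j\cup\{j\}}\tau_k(m).\tag{5}$$

This is the time that a state of channel $m$ needs to reach link $j$ or one of its interferers and then affect queue $j$. Let

$$e_j=\max\Big\{\tau_{j,\max},\ \max_m\big(\tau_{m,\max}-\delta_j(m)\big)\Big\}.\tag{6}$$

In each slot, the $H^*$ policy proceeds as follows.

- **Step 1:** Every link computes the same threshold vector maximizing (4), now with weights $W_j[t]=Q_j[t-e_j]$.
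- **Step 2:** Every link applies its own component of that vector.

Since $\tau_{j,\max}\le e_j\le\tau_{\max}$, each link needs only to store queue lengths that it has already seen. The search space and the rates $R$ are those of the $H$ policy.

*Example 2.* For the three mutually interfering links of [1, Table I], the weights have ages $(3,4,2)$ under $H$, $(3,4,3)$ under $H^*$, and $(4,4,4)$ under $R$.

### A. Non-Signalling Policies

Fix the initial state. A decision $X_l[t]$ is *non-signalling* if it is a function of the arrival sequence and the channel states

$$C_m[s],\qquad s\le t-\tau_l(m),\quad m=1,\dots,L.$$

A policy is non-signalling if all its decisions are, from every initial state. Such a policy may use queue lengths, but not to obtain channel information ahead of its stated delay. Examples are the $R$ policy and every policy that uses only channel states.

We call the delays *nested* if

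$$\tau_l(m)\le\tau_l(j)+\delta_j(m)\qquad\text{for all } l,j,m.\tag{7}$$

In words, news of channel $m$ reaches link $l$ directly at least as fast as it does through queue $j$.

*Example 3.* Suppose that the interference graph is undirected and connected, and that NSI travels one hop per slot. Then $\tau_l(m)$ is the graph distance, and (7) follows from the triangle inequality. Condition (7) also holds whenever $\tau_{\max}\le1$. It is restrictive: taking $l=j$ forces $\tau_j(m)\le1$ for $m\in I_j$.

Let $\mathcal G[t]$ be the $\sigma$-field generated by the whole arrival sequence and all $C_m[s]$ with $s\le t-\tau_{m,\max}$.

**Lemma 1.** *The $H^*$ policy is non-signalling, and its weights $W[t]$ are $\mathcal G[t]$-measurable. If the delays are nested, every policy is non-signalling.*

The proof is in Appendix C.

### B. Throughput Optimality

**Lemma 2** (cf. [3, Lemma 4.2]). *For $w\ge0$, the maximum defining $h(w,z)$ is attained by a threshold vector.*

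The proof is in Appendix D.

**Theorem 1.** *In the model of Section II, with any delay table:*

*(a) if a non-signalling policy stabilizes an arrival process with mean $\lambda$, then $\lambda\in\Lambda$;*

*(b) the $H^*$ policy stabilizes every arrival process with $(1+\epsilon)\lambda\in\Lambda$ for some $\epsilon>0$.*

*Hence $H^*$ is throughput optimal among non-signalling policies.*

The proof is in Appendix E.

**Corollary 1.** *The unmodified $H$ policy is throughput optimal*

*(i) among non-signalling policies, if $\tau_{m,\max}\le\tau_{j,\max}+\delta_j(m)$ for all $j,m$, and in particular if the numbers $\tau_{l,\max}$ differ by at most one;*

*(ii) among all policies, if the delays are nested.*

Indeed, the condition in (i) gives $e_j=\tau_{j,\max}$, so that $H^*=H$. Maximizing (7) over $l$ yields that condition, and Lemma 1 then gives (ii).

*Remark.* The restriction to non-signalling policies cannot be dropped from Theorem 1 or from (i). In Example 1 with $x=200$, the $R$, $H$ and $H^*$ policies coincide. By Theorem 1(a) they cannot stabilize $(200,999)$, which is supportable with slack by Proposition 2.

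## V. Conclusion

The $H$ policy is not throughput optimal in general, but it is for nested delays. For arbitrary delays, older weights make it optimal among non-signalling policies without enlarging its optimization problem. We make no claim that $H^*$ retains the queueing-delay gains reported for $H$ in [1]. We also leave open the throughput region of unrestricted policies when the delays are not nested.

## Appendix A: Proof of Proposition 1

Each channel is on with stationary probability $p=0.01$, stays on with probability $\kappa=0.9802$, and has second eigenvalue $0.98$.

If link 2 transmits alone, the mean service is $(0,1000)$. If both links transmit whenever they are on, it is $(990,990)$. Mixing these in the ratio $3:1$ gives $(247.5,997.5)$. Further mixing with $(0,1000)$ and $(0,0)$ shows that $(1+\epsilon)\lambda\in\Lambda$ for small $\epsilon$. This vector is supportable by the policy of Appendix B. It remains to prove instability.

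**Step 1: the decisions of $H$.** Here $W[t]=(Q_1[t-1],Q_2[t-200])$, and the only critical states are those in $Z[t]$. Let $\alpha$ and $\beta$ be the probabilities, given $Z[t]$, that channels 1 and 2 are on at time $t$. Then $0<\alpha\le\kappa$. According as $C_2[t-200]$ is off or on, $\beta$ equals

$$\beta_0=p(1-0.98^{200})\in(0.0098,\,0.01)\qquad\text{or}\qquad\beta_1=\beta_0+0.98^{200}<0.03 .$$

Call a link *active* if its threshold lets it transmit when on. With only link 1 active, only link 2 active, or both active, the best values of (4) are $c$ times

$$W_1\alpha,\qquad W_2\beta,\qquad W_1\alpha(1-\beta)+W_2\beta(1-\alpha),\tag{A1}$$

respectively. With neither active the value is $0$. Put

$$\theta=\frac{\beta_0}{1-\beta_0}<\frac1{99},\qquad \Delta[t]=W_1[t]-\theta W_2[t].$$

Every maximizer has the following properties.

- **(F1)** If $\Delta<0$, link 1 is inactive. Indeed, $W_1(1-\beta_0)<W_2\beta$, and both $\alpha$ and $1-\beta$ are at most $1-\beta_0$. So the second value in (A1) is strictly the largest.
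- **(F2)** If $\Delta>0$ and $C_2[t-200]=0$, link 1 is active, because the third value exceeds the second.
- **(F3)** If only link 1 is active, then $\Delta\ge W_2/200$. Indeed, comparing the first and third values gives $W_1\alpha\ge W_2(1-\alpha)$, so $W_1\ge W_2/50$.

**Step 2: $\Delta$ is eventually bounded below.** Since $200-997\theta>189$, Eq. (2) gives

$$\Delta[u+1]\ge\Delta[u]+189-S_1[u-1]\qquad(u\ge200).\tag{A2}$$

Thus $\Delta$ falls by at most $c$ per slot. By (F1), the increment in (A2) is at least $189$ whenever $\Delta[u-1]<0$. So $\Delta$ is non-negative at some time in $[200,t_0]$, where $t_0$ depends only on the initial state. After its latest non-negative value it can fall for at most two slots. Hence $\Delta[t]\ge-2c$ for all $t\ge t_0$.

**Step 3: forced collisions.** Let $E_t$ be the event that both channels are on at time $t$, that $C_2[t-200]=0$, and that

$$(C_1[s],C_2[s])\ne(c,0)\qquad\text{for all } s\in[t-1100,\,t].\tag{A3}$$

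We claim that there is a constant $K$ such that, for $t\ge t_0+1100$,

$$Q_2[t]>K\quad\Longrightarrow\quad S_2[t]\le\sigma[t]:=C_2[t]-c\,\mathbf 1_{E_t}.\tag{A4}$$

It suffices to show that $\Delta[t]>0$ when $E_t$ holds and $Q_2[t]>K$. Link 1 then transmits by (F2), so $S_2[t]=0$.

If link 1 is not served during $[t-1100,t]$, then (A2) gives
$$\Delta[t]\ge-2c+189\cdot1099>0.$$

If it is served at some time $s$ in this interval, then channel 2 is on at $s$ by (A3), so link 2 is inactive. By (F3), $\Delta[s]\ge Q_2[s-200]/200$. Both $\Delta$ and $Q_2$ have bounded increments, so $\Delta[t]>0$ if $K$ is large enough. This proves (A4).

**Step 4: the frequency of $E_t$.** Take the channels stationary. Two-state chains are reversible, so we may run them backwards from time $t$.

Condition on both being on at $t$. Then (A3) holds if, for some $n\ge0$, both stay on for $n$ backward steps, after which channel 1 turns off and stays off for $1100$ more steps. These events are disjoint, with total probability

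$$\sum_{n\ge0}\kappa^{2n}(1-\kappa)(1-0.0002)^{1100}\ge\frac{0.78}{1+\kappa}>0.39 .$$

The event $C_2[t-200]=c$ has conditional probability $\beta_1<0.03$. Therefore $\Pr(E_t)>0.36p^2$, and

$$\mathbb E\,\sigma[t]<cp-0.36\,cp^2=996.4<997 .$$

**Step 5: escape.** The variable $\sigma[t]$ is a function of the last $1101$ channel vectors, which form a finite irreducible Markov chain. By the ergodic theorem, the partial sums of $997-\sigma[u]$ tend to $+\infty$ almost surely. Hence there is an $M$ such that, from every state of that chain, they all exceed $-M$ with probability at least $1/2$.

A long off period of channel 2 gives $Q_2[t]>K+M$ with positive probability at some fixed $t\ge t_0+1100$. From then on, by (2) and (A4), $Q_2$ stays above $K$ and tends to infinity with conditional probability at least $1/2$. ∎

## Appendix B: Proof of Proposition 2

We keep the notation of Appendix A. For every $x\ge1$ we still have $\alpha\le\kappa$. With weights $w=(\theta,1)$, the comparison in (F1) shows that the largest value in (A1) is $\beta$. By Lemma 2, $h(w)=cp=1000$. Since $200\theta+999>1000$, we have $(200,999)\notin\Lambda$.

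Now consider the following policy. Link 2 transmits exactly when it is on. Link 1 does the same, except that it stays silent if $C_1[t-1]=c$ and $Q_1[t]>Q_1[t-1]$. Since $1\le A_1\le c$, the last inequality holds exactly when $S_1[t-1]=0$. So link 1 transmits from the start of each of its on periods until its first collision in that period.

The process $(C[t],S[t])$ is then a finite Markov chain. It has a single recurrent class, since the state with both channels off is reachable from every state.

A collision at $t$ requires that both channels be on at $t$ and not both on at $t-1$. The stationary mean service of link 2 is therefore at least

$$cp-cp^2(1-\kappa^2)>999.6 .$$

Link 1 is served exactly when it is on and channel 2 has been off throughout the current on period of channel 1. Running the channels backwards, its stationary mean service is

$$cp(1-p)\sum_{n\ge0}(0.9998\,\kappa)^n(1-\kappa)\ge990\cdot\frac{0.0198}{0.02}>980 .$$

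For large $N$, each link thus has $\sum_{t<N}\mathbb E S_l[t]\ge N\lambda_l+1$ from every initial state. The general drift bound (9) of Appendix E is then at most $-2\sum_lq_l+O(1)$. Foster's criterion, stated there, gives stability. ∎

## Appendix C: Proof of Lemma 1

We use induction on $t$. Suppose that all decisions before slot $t$ are non-signalling, and let $s\le t$. By (1) and (2), $Q_j[s]$ is determined by the arrivals and by $C_j[u]$ and $X_k[u]$ for $u<s$ and $k\in I_j\cup\{j\}$. By (5), it therefore depends on channel $m$ only up to time $s-\delta_j(m)$.

Under $H^*$, take $s=t-e_j$. Then $s-\delta_j(m)\le t-\tau_{m,\max}$ by (6). So $W[t]$ and the chosen threshold vector are $\mathcal G[t]$-measurable, and the decisions in slot $t$ are non-signalling.

Under an arbitrary policy, link $l$ sees $Q_j[s]$ only for $s\le t-\tau_l(j)$. If (7) holds, then $s-\delta_j(m)\le t-\tau_l(m)$. So $X_l[t]$ is again non-signalling. ∎

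## Appendix D: Proof of Lemma 2

Condition on $Z[t]=z$ and start from an optimal rule vector.

**Removing non-critical states.** On each channel $m$, mark the times $t-\tau_k(m)$ for $k=1,\dots,L$. For each gap between consecutive marked times, and each feasible pair of end states, independently draw a path of the chain conditioned on those end states. Let $U$ be the table of all these paths.

By the Markov property, we can generate the channels by drawing the marked states independently of $U$ and filling each gap from $U$. Each link's view of each channel begins and ends at a marked time. Hence $\mathcal P_l$ is a function of $(CS_l,C_l[t],U)$.

Fix $U$ at a value that maximizes $\mathbb E[w\cdot S[t]\mid U]$. This gives an optimal rule vector in which each $X_l$ depends only on $(CS_l,C_l[t])$.

**Passing to thresholds.** Fix the rules of all links but $l$. If $C_l[t]$ is itself critical, then $X_l$ is a function of $CS_l$. It is then already a threshold rule, with thresholds below or above all capacities.

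Otherwise, (1) gives

$$w\cdot S[t]=X_l\,(a\,C_l[t]-b)+d,$$

where $a\ge0$, $b$ and $d$ depend only on the other links' decisions and capacities. These involve channel $l$ only through its critical states, all of which belong to $CS_l$. As the channels are independent, $(a,b)$ is conditionally independent of $C_l[t]$ given $CS_l$. A best rule for link $l$ is therefore to transmit when

$$C_l[t]\,\mathbb E[a\mid CS_l]\ge\mathbb E[b\mid CS_l],$$

which is a threshold rule. Make this replacement for each link in turn. ∎

## Appendix E: Proof of Theorem 1

Consider a non-signalling policy and a slot $t\ge\tau_{\max}$. Once the variables generating $\mathcal G[t]$ are fixed, each $X_l[t]$ is a function of $\mathcal P_l$. The decisions thus come from a $\mathcal G[t]$-measurable rule vector $f^t$. Given $\mathcal G[t]$, the channels continue as independent Markov chains started from $Z[t]$. Hence

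$$\mathbb E\big[S[t]\mid\mathcal G[t]\big]=R(Z[t],f^t).\tag{8}$$

Also, the law of $Z[t]$ converges to $\pi$, uniformly in the initial state.

**Part (a).** Let $w\ge0$. By (3) and (8),
$$\mathbb E[w\cdot S[t]]\le\mathbb E\,h(w,Z[t])\longrightarrow h(w).$$
By (2),
$$w\cdot Q[n]\ge\sum_{t<n}w\cdot(A[t]-S[t]).$$
Stability makes the sequence $Q[n]$ tight. Since $Q[n]/n$ is bounded, it follows that $\mathbb E Q[n]/n\to0$. Taking expectations and dividing by $n$ gives $w\cdot\lambda\le h(w)$.

For an arbitrary $w\in\mathbb R^L$, we obtain

$$w\cdot\lambda\le w^+\cdot\lambda\le h(w^+)\le h(w).$$

The last inequality holds because silencing the links with $w_l<0$ does not reduce the service of any other link. So no hyperplane strictly separates $\lambda$ from $\Lambda$, and $\lambda\in\Lambda$.

**Part (b).** We use Foster's criterion [9, Ch. 11] in the following form. Let $V\ge0$ be a function on the states of a countable Markov chain $Y$, and let $N\ge1$. Suppose that $\mathbb E[V(Y[N])\mid Y[0]=y]-V(y)$ is finite for all $y$ and at most $-1$ outside a finite set. Then, from every state, $Y$ almost surely enters a positive recurrent class.

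Choose $\rho$ with $1/(1+\epsilon)<\rho<1$. Then choose $N$ so large that

$$\sum_{t=\tau_{\max}}^{N-1}\Pr(Z[t]=z)\ge\rho N\pi(z)$$

for every $z$ and every initial state. Write $q=Q[0]$, and let $O(1)$ denote terms bounded independently of the initial state. For $t\le N$ we have $Q[t]=q+O(1)$. Squaring (2) and summing gives, under any policy,

$$\mathbb E\|Q[N]\|^2-\|q\|^2\le2\sum_{t=0}^{N-1}q\cdot\big(\lambda-\mathbb E S[t]\big)+O(1).\tag{9}$$

Under $H^*$, Lemma 1 shows that $W[t]$ is $\mathcal G[t]$-measurable. So in (8) we may take $f^t$ to be the maximizer of (4). Lemma 2 then gives

$$\mathbb E\big[W[t]\cdot S[t]\big]=\mathbb E\,h(W[t],Z[t])\qquad(t\ge\tau_{\max}).$$

For $t<N$ we have $W[t]=q+O(1)$, so replacing $W[t]$ by $q$ changes each side by $O(1)$. By the choice of $N$,

$$\sum_{t=0}^{N-1}q\cdot\mathbb E S[t]\ge\rho N h(q)-O(1).$$

Since $(1+\epsilon)\lambda\in\Lambda$, Eq. (3) gives $q\cdot\lambda\le h(q)/(1+\epsilon)$. The drift (9) is therefore at most

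$$-2N\Big(\rho-\frac1{1+\epsilon}\Big)h(q)+O(1).$$

Letting link $l$ transmit alone shows that $h(q)\ge q_l\,\mathbb E_\pi C_l$ for every $l$. The drift is thus at most $-1$ outside a finite set of states, and Foster's criterion completes the proof. ∎
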